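\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Generalized Cops and Robbers:\\The Graphs on Which Every Equilibrium Ends in Capture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kehagias's \emph{Generalized Cops and Robbers} game (GCR), $N$ players take turns moving on a graph and each player but the last pursues the next one. For every $N$ and every discount factor, we determine the finite connected graphs on which all \emph{subgame perfect equilibria}, from all initial states, end in capture. For two players these are known to be the \emph{cop-win} graphs. We prove that for three players they are exactly the \emph{chordal} graphs, and for four or more players exactly the \emph{trivially perfect} graphs. The answer is the same whether we admit all randomized strategies or only deterministic positional ones. We also solve the problem for deterministic Nash equilibria. Finally, we show that on a connected chordal graph, for every $N$, either the odd or the even players can jointly force a win, and that this can fail on a cop-win graph. All results use the original rule of the game, by which a capture is not rewarded if the captor is caught at the same moment.
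\end{abstract}

\section{Introduction\label{sec1}}

The theory of \emph{Cops and Robbers} (CR) begins with a characterization, due to Nowakowski and Winkler \cite{NW} and Quilliot \cite{Q}: one cop can catch one robber on a finite graph if and only if the graph is dismantlable. In this paper we obtain the corresponding characterization for any number of players.

The game we study is \emph{Generalized Cops and Robbers} (GCR), introduced by Kehagias \cite{K}. Players $P_1,\dots,P_N$ move in turn along the edges of a graph. Each $P_n$ pursues $P_{n+1}$ and evades $P_{n-1}$, when these exist. The first capture ends the game; the captor gains, his victim loses and the others receive nothing. A player who steps on a vertex holding both his target and his pursuer counts as captured. For $N=2$ this is classic CR with prescribed starting positions.

For $N\geq3$ the game can have many equilibria. It therefore predicts a capture only if \emph{all} of them end in one. Kehagias \cite[Section 5.2]{K} formulated the natural three-player analog of the classic theorem: every Nash equilibrium (NE) is capturing exactly when the graph is cop-win. He then refuted it by an example on a path, which left the correct statement unknown. That example rests on a player's threat to walk into his own pursuer. For a related game, Konstantinidis and Kehagias \cite{KK} suggested that refinements such as \emph{subgame perfect equilibrium} (SPE) might remove noncapturing equilibria.

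We find the correct statement for both concepts and every $N$. The table lists the finite connected graphs on which every equilibrium, from every initial state, is capturing. Its first row is classic and the other entries are new. None depends on the discount factor.

\begin{center}
\begin{tabular}{|c|l|l|}\hline
 & every SPE is capturing & every deterministic NE is capturing\\\hline
$N=2$ & cop-win & cop-win\\
$N=3$ & chordal (Theorem \ref{main3}) & windmill (Theorem \ref{ne3})\\
$N\geq4$ & trivially perfect (Theorem \ref{main4}) & complete (Theorem \ref{ne4})\\\hline
\end{tabular}
\end{center}

The SPE column is our main result. On the listed graphs, every SPE ends in capture with probability one, even if the players randomize and use the whole history. On every other graph there is a noncapturing SPE in deterministic positional strategies. So subgame perfection does not restore the classic theorem. Three players can circle a wheel forever, although the hub is adjacent to all of them, and four players can move forever on a path with four vertices. We also prove that, for three players on a chordal graph, all SPE from a given state have the same winner.

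Let us place these results in the literature. Two-player pursuit on graphs is surveyed in \cite{BN}. The closest multi-player results are \cite[Theorems 5.11 and 5.12]{K}, which concern three players on a tree. They state that the zero-sum game of $P_2$ against the other two always ends in capture, and hence that \emph{some} NE of GCR is capturing. Theorem \ref{alliance} extends the first of these to all connected chordal graphs and all $N$. Our labeling of states is a form of retrograde analysis. This method was applied to CR in \cite{BI}, and similar rules are used for qualitative multi-player games in \cite{AMS}. Shrinking the robber's territory is a standard device \cite{AF}, and the clique separators we use for it are Dirac's \cite{D}.

Section \ref{sec2} contains definitions. In Section \ref{sec3} we construct a positional SPE and give a criterion for it to be noncapturing. In Section \ref{sec4} we study alliances on chordal graphs. Sections \ref{sec5} and \ref{sec6} contain the characterizations for $N=3$ and $N\geq4$. In Section \ref{sec7} we consider payoffs shared among allies, and Section \ref{sec8} concludes.

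\section{Preliminaries\label{sec2}}

All graphs $G=(V,E)$ are finite, simple, undirected and connected. We use the following terms.

\begin{enumerate}
\item We write $x\sim y$ when $x$ and $y$ are adjacent. The open and closed neighborhoods of $x$ are $N(x)$ and $N[x]$.

\item $G$ is \emph{cop-win} if one cop can force the capture of one robber. By \cite{NW,Q}, this holds iff $G$ can be reduced to one vertex by repeatedly deleting a vertex $x$ for which, in the current graph, $N[x]\subseteq N[y]$ for some $y\neq x$.

\item A \emph{hole} is an induced cycle of length at least four. $G$ is \emph{chordal} if it has no hole.

\item $G$ is \emph{trivially perfect} if no four vertices induce a path or a cycle \cite{G,W}. Equivalently, whenever $x\sim y$, one of $N[x]$ and $N[y]$ contains the other. Such a graph has a \emph{universal} vertex, one adjacent to all others. Indeed, if $u$ has maximum degree then $N[y]\subseteq N[u]$ for all $y\sim u$, and so $N[u]=V$.

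\item $G$ is a \emph{windmill} if it has a universal vertex $u$ such that every component of $G-u$ is a clique. The cliques may differ in size.
\end{enumerate}

A \emph{state} is a tuple $s=(x^1,\dots,x^N,p)$, where $x^n$ is the location of $P_n$ and $P_p$ is the \emph{mover}. In one turn the mover goes to a vertex of $N[x^p]$. The move then passes to $P_{p+1}$, or to $P_1$ if $p=N$. A \emph{round} consists of consecutive turns of $P_1,\dots,P_N$. We denote the number of states by $M$.

A \emph{capture state} is one with $x^n=x^{n+1}$ for some $n$. The game $\Gamma_N(G|s_0)$ starts at a state $s_0$, which we always take to be a noncapture state. It ends at the first time $T\leq\infty$ at which a capture state is reached. If $T<\infty$ and $P_n$ made the last move, there are two cases.

\begin{enumerate}
\item $P_n$ moved to $x^{n-1}$. We call this move a \emph{surrender}, and the \emph{winner} is $P_{n-1}$.
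\item $P_n$ moved to $x^{n+1}$ and this was not a surrender. Then the winner is $P_n$.
\end{enumerate}

\noindent Fix any $\gamma\in(0,1)$. If the winner is $P_k$, then $P_k$ receives $\gamma^T$, $P_{k+1}$ receives $-\gamma^T$ and the others receive $0$. If $T=\infty$, everybody receives $0$.\footnote{For $N\geq4$, the payoffs of \cite{K} can be read as also charging $P_{n+1}$ when $P_n$ surrenders on $P_{n+1}$'s vertex. The characterizations and their proofs hold under either reading.} Note that $P_N$ never wins. Note also that $P_n$ cannot win while $P_{n-1}$ and $P_{n+1}$ share a vertex.

A \emph{strategy} assigns a probability distribution on legal moves to each history at which the player is the mover. It is \emph{deterministic} if it never randomizes, and \emph{positional} if it depends only on the current state. A profile is a NE if no player can raise his expected payoff by changing his own strategy. It is an SPE if it induces a NE after every history. By the one-shot deviation principle \cite[Section 4.2]{FT}, a profile is an SPE iff no player can gain, after any history, by changing only his next move. When evaluating payoffs after a history, we count time from the end of that history. A profile is \emph{capturing} if $T<\infty$ with probability one.

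\begin{lemma}\label{basic}
In an SPE, after every history, the mover does not surrender, and he wins at once if he can.
\end{lemma}

\begin{proof}
Winning at once pays $\gamma$ and surrendering pays $-\gamma$. Every other move, including staying in place, pays an amount in $[-\gamma^2,\gamma^2]$.
\end{proof}

\begin{lemma}\label{as}
Let $\delta>0$. Suppose that, under some profile, $\mathbb{E}(\gamma^T\mid h)\geq\delta$ for every history $h$ of positive probability at which $P_1$ is to move. Then the profile is capturing.
\end{lemma}

\begin{proof}
Choose $L$ with $\gamma^L\leq\delta/2$. After each such $h$, the game ends within $L$ turns with probability at least $\delta/2$.
\end{proof}

These lemmas recover the case $N=2$. On a cop-win graph, $P_1$ can secure $\gamma^M$ from every state, so all deterministic NE and all SPE are capturing. On any other graph $P_2$ can escape from some state, and from that state no NE has a capture.

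\section{A Positional Equilibrium and Its Noncapturing States\label{sec3}}

In this section $G$ is arbitrary and $N\geq3$. We need a positional SPE whose outcomes we can control, so we construct one directly and do not use \cite[Theorem 3.1]{K}.

A \emph{successor} of a noncapture state is a state obtained from it by a move other than a surrender. We first label every successor which is a capture state with the number of its winner. We then label noncapture states, one at a time and in any order, for as long as one of the following rules applies. Here $s$ is an unlabeled state with mover $P_n$.

\begin{description}
\item[(R1)] If some successor of $s$ has label $n$, give $s$ the label $n$.
\item[(R2)] Suppose all successors of $s$ are labeled and none has label $n$. Give $s$ the label of one of them. Choose $n+1$ if it is available, and choose $n-1$ only if nothing else is available.
\end{description}

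\noindent Labels are never changed. Each labeled noncapture state has a successor which received the same label earlier. We fix one and call it the \emph{witness} of the state.

\begin{theorem}\label{label}
There is a deterministic positional profile which is an SPE of $\Gamma_N(G|s_0)$ for every $s_0$, and under which no capture occurs when $s_0$ is unlabeled.
\end{theorem}

\begin{proof}
An unlabeled noncapture state has an unlabeled successor, since otherwise a rule would apply. Let the mover go there.

Let $L_k$ be the set of states with label $k$. At the noncapture states of $L_k$, let all players other than $P_k$ and $P_{k+1}$ move to the witness. If $P_{k+1}$ is the mover then, by (R2), all successors entered $L_k$ earlier. Restrict $P_k$ to successors in $L_k$. We obtain a finite two-player game on $L_k$ in which $P_k$ can force a capture by following witnesses. Let $\tau(s)$ be the least number of turns within which he can force it from $s$. Let $P_k$ choose a successor in $L_k$ minimizing $\tau$, and let $P_{k+1}$ choose a successor maximizing $\tau$. From $s\in L_k$, the resulting play is won by $P_k$ at time $\tau(s)$.

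We check one-shot deviations by the mover $P_n$. A surrender never helps. If $s$ is unlabeled, or has a label other than $n-1$ and $n$, then $P_n$ receives $0$. No successor has label $n$, so he cannot get more. If $s\in L_n$, he already takes the fastest win among the successors, and leaving $L_n$ pays at most $0$. If $s\in L_{n-1}$, he loses from every successor and already takes the slowest loss.
\end{proof}

The next two lemmas exclude certain labels.

\begin{lemma}\label{switch}
Let $s=(x^1,\dots,x^N,p)$ be a labeled noncapture state.
\begin{enumerate}
\item If $P_p$ can win at once, the label is $p$.
\item If $p\leq N-2$, $x^{p+1}\sim x^{p+2}$ and $x^p\neq x^{p+2}$, the label is $p$ or $p+1$.
\item If $p=1$ and $x^j\sim x^{j+1}$, the label is at most $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part 1, a successor has label $p$ from the outset, so (R2) never applies.

In Part 2, staying in place leads to a state where $P_{p+1}$ can win at once. If $s$ is labeled by (R2), that successor has label $p+1$ by Part 1, and (R2) selects this label.

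In Part 3 we may assume that $j$ is the least index with $x^j\sim x^{j+1}$. If $j=1$, use Part 1. Otherwise $x^{j-1}\not\sim x^j$, and hence $x^{j-1}\neq x^{j+1}$. Follow witnesses from $s$; the label stays the same. Either one of $P_1,\dots,P_{j-2}$ wins, or we reach the turn of $P_{j-1}$ with $x^{j-1},x^j,x^{j+1}$ unchanged. In the latter case Part 2 applies.
\end{proof}

\begin{definition}
At a noncapture state with mover $P_n$, where $2\leq n\leq N-1$, we say that $P_n$ is \emph{blocked} if
\[
x^{n+1}=x^{n-1}\qquad\text{or}\qquad x^{n+1}\in N(x^{n-1})\setminus N(x^n).
\]
\end{definition}

A blocked player cannot win at once. Moreover, his target can then join his pursuer and follow that pursuer from then on.

\begin{lemma}\label{escort}
A state at which $P_n$ is blocked does not have label $n$.
\end{lemma}

\begin{proof}
Let $X$ be the set of noncapture states of the following types:
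\begin{enumerate}
\item[(i)] $p=1$ or $p\geq n+2$, and $x^{n+1}=x^{n-1}$;
\item[(ii)] $p\leq n-1$, $x^{n+1}=x^{n-1}$ and $x^{n-1}\not\sim x^n$;
\item[(iii)] $p=n$ and $P_n$ is blocked;
\item[(iv)] $p=n+1$ and $x^{n+1}\in N[x^{n-1}]$.
\end{enumerate}
Suppose that $s$ is the first state of $X$ to receive label $n$. If $s$ has $p=1$, then $x^{n-1}\not\sim x^n$ by Part 3 of Lemma \ref{switch}, so $s$ is of type (ii).

A noncapture successor of a type (ii) state has type (ii) or (iii). Every successor of a type (iii) state has type (iv). A noncapture successor of a type (i) state with $p\geq n+2$ has type (i). In all these cases, a successor which is a capture state has label $p\neq n$. So in none of them can $s$ have a witness.

Hence $s$ has type (iv), and by (R2) all its successors received label $n$ before it. But $P_{n+1}$ can move to $x^{n-1}$, and this is not a surrender because $x^{n-1}\neq x^n$. The result is a capture state with label $n+1$ or a state of type (i). This is a contradiction.
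\end{proof}

We can now state the criterion which produces all our noncapturing SPE.

\begin{lemma}\label{criterion}
Let $Z$ be a set of noncapture states, each of which has a successor in $Z$. Suppose that the mover is blocked at every state of $Z$ with $2\leq p\leq N-1$. Suppose also that every state of $Z$ with $p=1$ satisfies $x^1\not\sim x^2$ and one of the following:
\begin{enumerate}
\item[(a)] $x^1\sim x^3\sim x^2$, and the move of $P_1$ to $x^3$ leads into $Z$;
\item[(b)] $N\geq4$, $x^3\sim x^4$ and $x^2\neq x^4$.
\end{enumerate}
Then, for every $s_0\in Z$, $\Gamma_N(G|s_0)$ has a noncapturing deterministic positional SPE.
\end{lemma}

\begin{proof}
By Theorem \ref{label}, it suffices to show that no state of $Z$ is labeled. Let $s$ be the first one to be labeled. At that moment it has an unlabeled successor, so the rule used is (R1) and the label is $p$. There is no label $N$, and Lemma \ref{escort} excludes $2\leq p\leq N-1$. Hence $p=1$ and $s$ has a successor $s'\notin Z$ with label $1$. Since $x^1\not\sim x^2$, this is a noncapture state.

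In case (a), $P_1$ has not moved to $x^3$. Thus $P_2$ can win at once, and $s'$ has label $2$. In case (b), $s'$ has label $2$ or $3$ by Part 2 of Lemma \ref{switch}. Either way we have a contradiction.
\end{proof}

\section{Alliances on Chordal Graphs\label{sec4}}

Divide the players into the \emph{odd alliance} $P_1,P_3,\dots$ and the \emph{even alliance} $P_2,P_4,\dots$. An alliance wins when one of its members does. In this section all legal moves are allowed, including surrenders.

Let $W$ be the set of states from which the even alliance can force a win, including the capture states it has won. From $W$ it can win within $M$ turns. We call the remaining states \emph{safe}; they are those from which the odd alliance can avoid losing. At a safe noncapture state, every move of an even mover leads to a safe state, and so does some move of an odd mover. An odd mover cannot leave $W$.

The difficulty is that $P_1$ has two tasks. He must chase $P_2$, but he may also be needed where he is, to keep $P_2$ away from $P_3$. We show that on a chordal graph he can do both.

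\begin{lemma}\label{neck}
Let $G$ be chordal and let $x$ lie on an induced path from $c$ to $r$. If $c'\in N[c]$ and $r'\in N[r]$, then every path from $c'$ to $r'$ meets $N[x]$.
\end{lemma}

\begin{proof}
This is clear if $x\in\{c,r\}$. Otherwise let $y,z$ be the neighbors of $x$ on the induced path $R$, so that $y\not\sim z$. Suppose a path $R'$ from $c'$ to $r'$ avoids $N[x]$. The vertices of $R'$ and $R-x$ induce a connected graph, in which $y$ and $z$ are the only neighbors of $x$. A shortest path from $y$ to $z$ in this graph forms a hole with $x$, which is impossible.
\end{proof}

Below, $\mathbf y$ stands for the locations of $P_3,\dots,P_N$.

\begin{lemma}\label{shadow}
Let $G$ be chordal and let $(c,r,\mathbf y,2)$ be a safe noncapture state. If $x\neq r$ lies on an induced path from $c$ to $r$, then $(x,r,\mathbf y,2)$ is safe.
\end{lemma}

\begin{proof}
Alongside the real play from $(x,r,\mathbf y,2)$, the odd alliance imagines a play from $(c,r,\mathbf y,2)$, which it keeps within the safe states. The players $P_2,\dots,P_N$ make the same moves in both plays. We maintain the following condition: at each turn of $P_2$, the real $P_1$ is on an induced path from the imagined $P_1$ to $P_2$. Let $x,c,r$ be these three locations at such a turn, and consider the next $N$ moves.

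\begin{enumerate}
\item $P_2$ moves to $r'$. If $c\sim r$, the induced path is a single edge. Then $x=c$ and the move has the same effect in both plays. If $c\not\sim r$, the move is not a surrender in the imagined play. Since that play stays safe, $r'$ is not the location of $P_3$. So the imagined play continues, and the real play continues or is won by $P_1$.

\item The moves of $P_3,\dots,P_N$ have the same effect in both plays. If one of them ends the game, the odd alliance wins.

\item The imagined $P_1$ moves to $c'$. By Lemma \ref{neck}, the real $P_1$ can move to a vertex on a shortest path from $c'$ to $r'$. This either wins or restores the condition. If $c'=r'$, it wins.
\end{enumerate}

\noindent Thus the imagined play never ends before the real one, and the even alliance never wins the real play.
\end{proof}

For $r\notin N[c]$, let $k(c,r)$ be the number of vertices in the component of $G-N[c]$ which contains $r$. For $r\in N[c]$, let $k(c,r)=0$.

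\begin{lemma}\label{progress}
Let $G$ be chordal and let $(c,r,\mathbf y,1)$ be a safe noncapture state with $k(c,r)>0$. Then there is an $x\in N(c)$ such that $(x,r,\mathbf y,2)$ is safe and
\[
\forall r'\in N[r]:\ k(x,r')<k(c,r).
\]
\end{lemma}

\begin{proof}
Let $K$ be the component of $G-N[c]$ containing $r$. Let $B$ be the set of vertices outside $K$ which have a neighbor in $K$, so that $B\subseteq N(c)$. The set $B$ is a clique. Otherwise, take two nonadjacent vertices of $B$ and a shortest path between them with interior in $K$; with $c$, this path would form a hole.

Let $c'\in N[c]$ be a move to a safe state. A shortest path from $c'$ to $r$ starts outside $K$, so it contains a vertex $x\in B$. By Lemma \ref{shadow}, $(x,r,\mathbf y,2)$ is safe.

We have $B\subseteq N[x]$ and $N[r]\subseteq K\cup B$. Hence any $r'\in N[r]\setminus N[x]$ lies in $K$, and so does its whole component in $G-N[x]$. This component omits the neighbors of $x$ in $K$, of which there is at least one.
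\end{proof}

\begin{theorem}\label{alliance}
If $G$ is chordal then, for every $N\geq2$ and every $s_0$, one of the two alliances can force a win.
\end{theorem}

\begin{proof}
Suppose $s_0$ is safe. The odd alliance keeps the state safe, and $P_1$ uses Lemma \ref{progress} as long as $k(x^1,x^2)>0$. Unless the alliance wins earlier, this number decreases from each of his turns to the next. When it is zero, he captures $P_2$.
\end{proof}

For $N=3$ the alliances are the two sides of the zero-sum game $\widetilde\Gamma_3^2$ of \cite{K}. So optimal play in that game is capturing on all chordal graphs. The next example shows that this does not extend to all cop-win graphs.

\begin{example}\label{draw}\normalfont
Take vertices $(i,h)$ with \emph{column} $i\in\mathbb Z_7$ and \emph{layer} $h\in\{0,1,2\}$. Join two distinct ones when $i-i'\in\{0,\pm1\}$ and $|h-h'|\leq1$. Add a vertex $u$ adjacent to all of layer $2$, and write $z_i=(i,0)$. Finally add four vertices $r,v,w_+,w_-$ with
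\[
N(r)=N(v)=\{w_+,w_-,z_3,z_{-3}\},\qquad N(w_\pm)=\{r,v,z_{\pm2},z_{\pm3}\}.
\]
This graph is cop-win: delete $w_+,w_-,r,v$ and then layers $0,1,2$. We claim that for $N=3$ neither alliance can force a win from $(z_0,r,v,1)$.

\emph{The odd alliance can avoid losing.} It waits until $P_2$ leaves $r$. By symmetry, assume he goes to $w_+$ or $z_3$. Then $P_3$ moves to $w_-$ and $P_1$ to $z_{-1}$. On his next move $P_2$ can reach neither $w_-$ nor $z_{-2}$. Now $P_3$ and $P_1$ both move to $z_{-2}$ and stay there.

\emph{$P_2$ can avoid losing.} He waits while $P_1$ is in column $0$ and $P_3$ is at $v$. Consider his first turn at which this fails; $P_1$ is then at $u$ or in one of the columns $0,\pm1$. If $P_3$ has left $v$, then $P_2$ wins at once. Otherwise, by symmetry, $P_1$ is at $u$ or in column $1$. His distance is at least $2$ from $N[v]$ and at least $3$ from $N[w_-]$, so he cannot interfere with the following attack. $P_2$ moves to $z_3$. Since $N[v]\setminus N[z_3]=\{w_-\}$, he wins by his next turn unless $P_3$ moves to $w_-$. In that case he moves to $z_{-3}$, and wins because $N[w_-]\subseteq N[z_{-3}]$.
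\end{example}

\section{GCR with Three Players\label{sec5}}

\subsection{Subgame Perfect Equilibria}

Theorem \ref{alliance} does not by itself show that equilibria are capturing, because $P_3$ gains nothing when $P_1$ wins. He may choose any move which keeps him from being caught. What saves the argument is that the measure of progress in Lemma \ref{progress} does not involve his location. To handle randomization we need one more lemma, which holds on every graph.

Fix an SPE of $\Gamma_3(G|s_0)$. For a history $h$, let
\[
\alpha(h)=\mathbb E\left(\gamma^T\mathbf 1_{P_1\text{ wins}}\mid h\right),\qquad
\beta(h)=\mathbb E\left(\gamma^T\mathbf 1_{P_2\text{ wins}}\mid h\right).
\]
The payoffs of $P_1,P_2,P_3$ after $h$ are $\alpha$, $\beta-\alpha$ and $-\beta$.

\begin{lemma}\label{nogamble}
For every history $h$ we have $\min(\alpha(h),\beta(h))=0$.
\end{lemma}

\begin{proof}
Let $m$ be the supremum of $\min(\alpha,\beta)$ over all histories. This minimum is $0$ at a history ending in capture. At any other history $h$, let $h_1,\dots,h_l$ be the one-move extensions which have positive probability. The mover is indifferent among them. Hence the points $(\alpha(h_i),\beta(h_i))$ lie on a line on which one of $\alpha$, $\beta-\alpha$, $\beta$ is constant.

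Along such a line $\min(\alpha,\beta)$ is monotone. It is therefore at most $m$ at every convex combination of these points. Since $(\alpha(h),\beta(h))$ is $\gamma$ times such a combination, we get $m\leq\gamma m$, and so $m=0$.
\end{proof}

\begin{theorem}\label{winner}
If $G$ is chordal, then every SPE of $\Gamma_3(G|s_0)$ is capturing. With probability one, the winner is $P_2$ if $s_0\in W$ and $P_1$ otherwise.
\end{theorem}

\begin{proof}
If $h$ ends in $W$, then $P_2$ can secure $\gamma^M$ on his own. By Lemma \ref{nogamble},
\begin{equation}
h\text{ ends in }W\ \Rightarrow\ \beta(h)\geq\gamma^M\text{ and }\alpha(h)=0.\label{inW}
\end{equation}
Next we prove that, if $h$ ends in a safe noncapture state $(c,r,v,1)$ with $k(c,r)=k$, then
\begin{equation}
\alpha(h)\geq\gamma^{3k+1}\quad\text{and}\quad\beta(h)=0.\label{safe}
\end{equation}
The equality follows from the inequality by Lemma \ref{nogamble}. We use induction on $k$. If $k=0$, then $P_1$ wins at once.

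Let $k>0$. Suppose that $P_1$ makes the move of Lemma \ref{progress} and that the equilibrium is followed afterwards. The state is safe, so $P_2$ cannot win at once, and by Lemma \ref{basic} he does not surrender. Thus $P_3$ moves from a safe noncapture state.

Any capture caused by a move of $P_3$ is won by $P_2$. Hence each of his moves to a safe state leads to a noncapture state, and by Lemma \ref{progress} the induction hypothesis applies there. It gives $\alpha\geq\gamma^{3k-2}$ and $\beta=0$. At least one such move exists, and by (\ref{inW}) all his other moves give $\beta>0$. So $P_3$ moves to a safe state with probability one. Therefore $P_1$ can obtain at least $\gamma^3\gamma^{3k-2}$, which proves (\ref{safe}).

It follows that equilibrium play from a safe state stays safe. Indeed, $P_2$ cannot enter $W$, and by (\ref{inW}) and (\ref{safe}) entering it is strictly worse for both $P_1$ and $P_3$. In particular, $P_2$ never wins from a safe state. Consequently play from $W$ stays in $W$: $P_2$ has a positive payoff there, and the others cannot leave. Finally, (\ref{inW}), (\ref{safe}) and Lemma \ref{as} show that the SPE is capturing.
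\end{proof}

The converse holds for any number of players from three on. In the play which proves it, $P_3$ keeps stepping next to $P_2$. Each time, $P_1$ must either join him or watch him be captured. So $P_1$ is led around a hole and never gets a free move.

\begin{theorem}\label{hole}
If $G$ has a hole and $N\geq3$ then, for some $s_0$, $\Gamma_N(G|s_0)$ has a noncapturing deterministic positional SPE.
\end{theorem}

\begin{proof}
Let the hole be $z_0,\dots,z_{m-1}$, with indices modulo $m\geq4$. Place $P_1$ at $z_0$, $P_2$ at $z_2$, all other odd players at $z_1$ and all other even players at $z_3$. Let $P_1$ move first, and let every player advance one step along the hole at each of his turns. Let $Z$ be the set of states which arise. Each round is a rotation of the first one, in which the mover and the players numbered next to him stand as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
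mover & $x^{p-1}$ & $x^p$ & $x^{p+1}$ (if $p<N$)\\\hline
$p=1$ & & $z_0$ & $z_2$\\
$p=2$ & $z_1$ & $z_2$ & $z_1$\\
$p=3$ & $z_3$ & $z_1$ & $z_3$\\
even $p\geq4$ & $z_2$ & $z_3$ & $z_1$\\
odd $p\geq5$ & $z_4$ & $z_1$ & $z_3$\\\hline
\end{tabular}
\end{center}
No advance causes a capture. Since $z_1\not\sim z_3$, every mover with $2\leq p\leq N-1$ is blocked. When $p=1$ we have $z_0\not\sim z_2$ and $x^3=z_1$, so condition (a) holds. Lemma \ref{criterion} now applies.
\end{proof}

Theorems \ref{winner} and \ref{hole} together give the characterization.

\begin{theorem}\label{main3}
The following are equivalent.
\begin{enumerate}
\item For every $s_0$, every SPE of $\Gamma_3(G|s_0)$ is capturing.
\item For every $s_0$, every deterministic positional SPE of $\Gamma_3(G|s_0)$ is capturing.
\item $G$ is chordal.
\end{enumerate}
\end{theorem}

\subsection{Nash Equilibria}

Without subgame perfection a player may threaten to surrender, as in \cite[Example 5.6]{K}. Few graphs rule this threat out.

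\begin{theorem}\label{ne3}
Every deterministic NE of $\Gamma_3(G|s_0)$ is capturing, for every $s_0$, iff $G$ is a windmill.
\end{theorem}

\begin{proof}
Suppose $G$ is not a windmill. Then one of the following holds.
\begin{enumerate}
\item There is an induced path $a,b,c,d$. In this case let $s_0=(a,d,b,1)$.
\item Two nonadjacent vertices $a,d$ have two common neighbors. In this case let $s_0=(a,d,a,1)$.
\end{enumerate}
Indeed, if both fail then $G$ is trivially perfect and has a universal vertex $u$. Moreover $G-u$ has no induced path on three vertices, so its components are cliques.

Let everybody stay in place until somebody leaves his vertex. Suppose $P_1$ leaves first. He cannot reach $d$, and in both cases $x^2$ and $x^3$ have a common neighbor which he does not occupy. Then $P_2$ moves there and $P_3$ surrenders. Suppose $P_2$ leaves first. He can reach neither $x^1$ nor $x^3$. Then $P_3$ joins $P_1$ at $a$ and both stay there forever. If $P_3$ leaves first, the others stay in place. No deviating player wins, so this is a noncapturing NE.

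Conversely, let $G$ be a windmill with universal vertex $u$, and suppose a deterministic NE is noncapturing. Then no player can win by deviating. In particular, $x^1\not\sim x^2$ at every turn of $P_1$. Consider one such turn.

If $x^2\sim x^3$, then $P_1$ must move to $x^3$, since otherwise $P_2$ could win. So $x^3$ is a common neighbor of $x^1$ and $x^2$, which means that $x^3=u$. Then $P_1$ can win at his next turn, a contradiction.

If $x^2\not\sim x^3$, these vertices lie in different components of $G-u$. Let $P_1$ move to $u$. Unless he surrenders, $P_2$ remains in his component, where $P_3$ cannot reach him in one move. So $P_1$ wins, again a contradiction.
\end{proof}

\section{GCR with $N$ Players, $N\geq4$\label{sec6}}

\subsection{Subgame Perfect Equilibria}

With a fourth player no hole is needed, because $P_3$ and $P_4$ can take turns standing next to their pursuers. Further players change nothing.

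\begin{theorem}\label{main4}
For every $N\geq4$ the following are equivalent.
\begin{enumerate}
\item For every $s_0$, every SPE of $\Gamma_N(G|s_0)$ is capturing.
\item For every $s_0$, every deterministic positional SPE of $\Gamma_N(G|s_0)$ is capturing.
\item $G$ is trivially perfect.
\end{enumerate}
When they hold, every SPE satisfies $T\leq N^2$ with probability one.
\end{theorem}

\begin{proof}
Clearly 1 implies 2.

\medskip\noindent\underline{\textbf{2 implies 3.}} By Theorem \ref{hole}, $G$ has no hole. Suppose it has an induced path $a,b,c,d$. Keep $P_5,P_7,\dots$ at $a$ and $P_6,P_8,\dots$ at $d$. Let the first four players repeat the following two rounds.
\begin{center}
\begin{tabular}{|c|cc|cc|}\hline
 & \multicolumn{2}{c|}{first round} & \multicolumn{2}{c|}{second round}\\
mover & $(x^1,x^2,x^3,x^4)$ & goes to & $(x^1,x^2,x^3,x^4)$ & goes to\\\hline
$P_1$ & $(a,c,b,d)$ & $b$ & $(b,d,b,c)$ & $a$\\
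$P_2$ & $(b,c,b,d)$ & $d$ & $(a,d,b,c)$ & $c$\\
$P_3$ & $(b,d,b,d)$ & $b$ & $(a,c,b,c)$ & $b$\\
$P_4$ & $(b,d,b,d)$ & $c$ & $(a,c,b,c)$ & $d$\\\hline
\end{tabular}
\end{center}
Let $Z$ be the set of states which arise. Odd players remain in $\{a,b\}$ and even players in $\{c,d\}$, so $Z$ contains no capture state. Every mover with $2\leq p\leq N-1$ is blocked, for the following reasons.
\begin{enumerate}
\item For $p=2$, either $x^3=x^1$, or $(x^1,x^2,x^3)=(a,d,b)$ and $b\in N(a)\setminus N(d)$.
\item For $p=3$ and for $p\geq6$, we have $x^{p+1}=x^{p-1}$.
\item For $p=4$, the vertex $x^5=a$ is adjacent to $x^3=b$ and not to $x^4\in\{c,d\}$.
\item For $p=5$, the vertex $x^6=d$ lies in $N[x^4]$ and is not adjacent to $x^5=a$.
\end{enumerate}
At both turns of $P_1$ we have $x^1\not\sim x^2$. Condition (a) of Lemma \ref{criterion} holds in the first round and condition (b) in the second. The lemma gives a noncapturing deterministic positional SPE, contrary to statement 2.

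\medskip\noindent\underline{\textbf{3 implies 1 and the bound on $T$.}} Fix an SPE. Within $N-1$ turns, either the game ends or a round begins. Let $(x^1,\dots,x^N,1)$ be the state at the beginning of a round.

\emph{Case A: there is no $j$ with $x^j\sim x^{j+1}$.} When the turn of $P_n$ comes, neither he nor his target has moved in this round. So he cannot win at once, and by Lemma \ref{basic} he does not surrender. Hence no capture occurs in this round, whatever $P_1$ does. By moving to a universal vertex, $P_1$ secures a win at time $N+1$. He cannot win sooner, so in equilibrium he wins at that time with probability one.

\emph{Case B: there is such a $j$.} Call the least one the \emph{index} of the round. If $j=1$, then $P_1$ wins at once. Let $j\geq2$, put
\[
c=x^{j-1},\qquad r=x^j,\qquad v=x^{j+1},
\]
and suppose that the round ends without capture. By Lemma \ref{basic}, $P_j$ was unable to win at his turn, so $P_{j-1}$ had moved to $v$. Thus $c\in N[v]$, while $c\notin N[r]$ by the minimality of $j$. Since $r\sim v$ and $G$ is trivially perfect, it follows that $N[r]\subseteq N[v]$. Wherever $P_j$ moves, he therefore ends the round adjacent to $P_{j-1}$. So the next round has index at most $j-1$.

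In Case B the game ends within $N-1$ rounds. In both cases $T\leq N^2$.
\end{proof}

\subsection{Nash Equilibria}

\begin{theorem}\label{ne4}
Let $N\geq4$. Every deterministic NE of $\Gamma_N(G|s_0)$ is capturing, for every $s_0$, iff $G$ is complete.
\end{theorem}

\begin{proof}
On a complete graph $P_1$ can win at any of his turns, so no deterministic NE is noncapturing.

Otherwise $G$ has an induced path $a,b,c$. Place the odd players at $a$ and the even players at $c$. Let everybody stay in place forever, with one exception. If $P_1$ is the first to leave his vertex, then in the same round $P_3$ moves to $b$ and $P_4$ surrenders there. Thus $P_1$ cannot win by deviating. If some $P_n$ with $2\leq n\leq N-1$ deviates, his pursuer and his target remain on one vertex, so he cannot win either. Since $P_N$ never wins, this is a noncapturing NE.
\end{proof}

\section{GCR with Shared Payoffs\label{sec7}}

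In GCR a player does not care about captures in which he takes no part. More general payoffs are proposed in \cite[Section 7]{K}. Let us say that payoffs are \emph{shared} if a win of $P_k$ at time $T$ pays $\gamma^Tq^n_k$ to each $P_n$, where $q^n_k>0$ when $n$ and $k$ have the same parity and $q^n_k<0$ otherwise. An infinite play still pays $0$. For example, we may keep the GCR payoffs of the captor and his victim, and give the others $\pm\varepsilon\gamma^T$ with $\varepsilon>0$ arbitrarily small.

These games have deterministic SPE, as does every perfect information game with finite action sets and bounded discounted payoffs \cite{FL}. The next theorem shows that the noncapturing SPE which exist on chordal graphs for $N\geq4$ depend on the indifference of bystanders.

\begin{theorem}\label{shared}
Let $G$ be chordal, let $N\geq2$ and let payoffs be shared. Then every deterministic SPE is capturing, and the parity of the winner depends only on $s_0$.
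\end{theorem}

\begin{proof}
Fix a deterministic SPE. By Theorem \ref{alliance}, it suffices to prove the following by induction on $t$: if an alliance can force a win within $t$ turns after some history, then it wins in the equilibrium continuation. This is trivial for $t=0$.

Let $t>0$. If the mover is outside the alliance, the induction hypothesis applies after each of his moves. If he is inside, it applies after at least one move. His equilibrium payoff is then positive, which means that his alliance wins.
\end{proof}

\section{Conclusion\label{sec8}}

We have determined, for every number of players, the connected graphs on which equilibrium play in GCR must end in capture. For SPE the answer passes from cop-win graphs to chordal graphs and then to trivially perfect graphs. For deterministic NE it passes from cop-win graphs to windmills and then to complete graphs. For $N\geq3$ each answer is given by forbidden induced subgraphs. No such description exists for $N=2$, since adding a universal vertex makes any graph cop-win.

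Two questions remain open. The first is to characterize the graphs on which one of the two alliances can always force a win. For $N=3$, this class contains the chordal graphs by Theorem \ref{alliance} and omits some cop-win graphs by Example \ref{draw}. The second concerns the rule for simultaneous captures, on which our noncapturing equilibria depend. We do not know which classes appear if a capture is rewarded even when the captor is caught at the same moment.

\end{document}
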